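# Online learning as optimal control beyond LQG: a near-optimal update for convex risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning with a quadratic penalty on the updates is a partially observed optimal control problem, which has been solved in closed form for the Linear Quadratic Gaussian (LQG) model. Here the unknown parameter is constant in time, the prior and the observation model are arbitrary, and the risk is a nonnegative convex function on a Hilbert space. We show that one implicit gradient step on the posterior risk, with a step size growing linearly in time, costs at most 3/2 times the optimal policy, for all horizons at once. Under a budget on the expected squared updates, a suitably scaled version meets the budget and at most doubles the optimal cumulative risk. No gradient-based learner improves the factor 2, and no fixed step-size schedule improves the factor 3/2. A second rule loses a constant factor for symmetric convex update costs with superlinear scaling, including bounded updates, and a logarithmic factor for LASSO penalties. Finally, in continuous time and for a fixed convex risk, steepest descent is proved to be exactly minimax optimal among gradient-based learners, for every superlinear convex cost of the speed.

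## 1. Introduction

Most online learning algorithms are proposed first and analyzed afterwards. Optimal control offers the reverse route: one fixes a cost that expresses what is wanted from the learner, and derives the algorithm from it.

### 1.1 Application of optimal-control techniques to machine learning

Gnecco, Bemporad, Gori, and Sanguineti [6] took as cost the cumulative prediction error plus $\gamma$ times the sum of the squared updates. For a linear Gaussian model with square loss, they found the optimal learner. It is a Kalman filter followed by a smoothing step, whose gain solves a Riccati equation. They suggested that the approach should reach other learning techniques. Among its extensions [6, Section 8] they listed bounded updates, LASSO penalties, constrained priors, and continuous time, warning that with constraints dynamic programming may seldom be solvable exactly.

The obstacle is general. Without the LQG structure, the state of the dynamic program contains the whole posterior distribution, and the best update depends on everything that may be learned later. We show that, for convex risks, little is lost by ignoring the future altogether. Our contributions are:

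- an explicit near-optimal policy for arbitrary priors and observation models;
- lower bounds showing in which sense its constants are the best possible;
- a derivation of steepest descent as the exact minimax solution of a family of continuous-time learning problems.

### 1.2 The adopted learning model

Let $f_k(w)$ be the expected excess risk of the estimate $w$, given the data available at stage $k$. The learner pays $f_k(w_k)+\gamma\|w_k-w_{k-1}\|^2$. We study the rule

$$w_k=\operatorname*{argmin}_w\ \big\{k\,f_k(w)+\gamma\|w-w_{k-1}\|^2\big\}.$$

It acts as if the new estimate were to be kept for as many stages as have already elapsed. Apart from convexity and nonnegativity, the analysis uses one property of Bayesian learning: for a fixed $w$, the sequence $f_k(w)$ is a martingale.

### 1.3 Relationships with other machine-learning techniques

Smoothed online convex optimization studies the same functional for adversarial $f_k$ [8]. For $m$-strongly convex costs and $\gamma=1/2$, the optimal competitive ratio is $\frac12(1+\sqrt{1+4/m})$ [7], which is unbounded as $m\to0$. Optimal ratios under quadratic growth are given in [12].

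On the stochastic side, Bhuyan, Mukherjee, and Wierman [2] solve the case of quadratic costs whose minimizers form a martingale. Nguyen [16] relates Bayesian efficiency to lifetime adjustment costs for smooth, strongly convex losses. All these results need curvature. To our knowledge, Proposition 1 is the first constant-factor guarantee for this problem that needs neither curvature nor a bound on the dimension.

For a fixed objective, Casgrain and Kratsios [4] characterize the optimal trajectory through its value function, which in general has no closed form. The length of steepest-descent curves has also been studied [10, 14], and it admits no dimension-free bound. Section 6 gives sharp dimension-free bounds for the lengths weighted by a power of the risk.

Implicit updates and their three-point inequality are classical [9, 13]. Our potential function is the one underlying Hardy's inequality [11]. The hard instances are weighted versions of the max-of-coordinates function of Nemirovski and Yudin [15].

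### 1.4 Organization of the paper

Section 2 summarizes the results. Section 3 treats the quadratic penalty, and Section 4 gives the lower bounds. Section 5 deals with general update costs, and Section 6 with continuous time. Sections 7 and 8 contain extensions and a discussion. The proofs are in the Appendix.

## 2. Overview of the main results

The first three items concern nonnegative convex risks that do not increase in conditional expectation.

- *The rule above is within a factor 3/2 of the optimal policy.* With a budget on the updates, a rescaled rule is feasible and within a factor 2 (Proposition 1).
- *The factor 2 is optimal among gradient-based learners, and the factor 3/2 among fixed step-size schedules* (Propositions 2 and 3).
- *Regularized estimation followed by averaging handles symmetric convex update costs.* The factor is constant under superlinear scaling and logarithmic in the horizon otherwise (Proposition 4).
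- *In continuous time and for a fixed convex risk, steepest descent is minimax among gradient-based learners*, for every superlinear convex cost of the speed. The ratio is computed for power costs and speed limits (Propositions 5 and 6).

## 3. The basic case: discrete time and quadratic cost of the updates

### 3.1 Problem formulation

Let $\mathcal H$ be a real separable Hilbert space, such as $\mathbb R^d$ or the feature space of a kernel. Let $(\mathcal F_k)_{k\ge0}$ be a complete filtration, where $\mathcal F_k$ is the information available when the $k$-th estimate is chosen.

**Assumption 1 (Convex risks)** *Each random function $f_k:\mathcal H\to[0,+\infty]$ is convex, lower semicontinuous, and jointly measurable with respect to $\mathcal F_k$ and the Borel sets. Moreover, $0<\mathbb E f_0(0)<\infty$.*

**Assumption 2 (No systematic increase)** *For every $k\ge1$ and every $\mathcal F_{k-1}$-measurable $v$, one has $\mathbb E f_k(v)\le\mathbb E f_{k-1}(v)$.*

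**Remark 1** Let $\theta$ be an unknown parameter in a Polish space, with any prior. Let $r(w,\theta)\ge0$ be a measurable excess risk, convex and lower semicontinuous in $w$, with $0<\mathbb E\,r(0,\theta)<\infty$. Define $f_k(w)$ by integrating $r(w,\cdot)$ against the posterior given $\mathcal F_k$. Then both assumptions hold, the second with equality.

This covers square, logistic, hinge, and quantile losses, with any noise distribution. Convex constraints on the estimates are imposed through infinite values of $r$. The assumptions also cover every deterministic nonincreasing sequence of such convex risks.

**Definition 1 (Learning functionals)** *A policy is an adapted sequence $w=(w_k)$ with $w_0=0$. Its updates are $u_k:=w_k-w_{k-1}$. We set*

$$R_N(w):=\mathbb E\sum_{k=0}^N f_k(w_k),\qquad U_N(w):=\mathbb E\sum_{k=1}^N\|u_k\|^2 .$$

**Problem $\mathrm{OLL}^N_\gamma$ (Penalized On-Line Learning)** *Given $\gamma>0$, minimize $J:=R_N+\gamma U_N$ over all policies. The infimum is denoted by $J^\circ$.*

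**Problem $\mathrm{OLL}^N_B$ (Budgeted On-Line Learning)** *Given $B>0$, minimize $R_N$ over the policies with $U_N\le B$. The infimum is denoted by $V(B)$.*

In the setting of Remark 1, $R_N$ is the Bayesian regret. The factors below therefore multiply the excess risk, not the total loss.

### 3.2 A near-optimal solution

For $\beta>0$, consider the policy

$$w_k:=\operatorname*{argmin}_{w\in\mathcal H}\ \big\{k f_k(w)+\beta\|w-w_{k-1}\|^2\big\}. \tag{1}$$

This is an implicit gradient step of size $k/(2\beta)$. The minimizer is almost surely unique, and it is measurable [5].

**Proposition 1 (Near-optimality of linearly growing steps)** *Let Assumptions 1 and 2 hold, and let $w$ be given by (1). For every $N$ and every random sequence $z$ with $z_0=0$, adapted or not,*

$$R_N(w)\le R_N(z)+\beta\,U_N(z),\qquad U_N(w)\le\frac{R_N(w)}{2\beta}. \tag{2}$$

*Consequently:*

*(i) if $\beta=\gamma$, then $J(w)\le\frac32J^\circ$ for all horizons simultaneously;*

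*(ii) if $\beta=V(B)/B$, then $U_N(w)\le B$ and $R_N(w)\le2V(B)$.*

**Remark 2** Since $z$ need not be adapted, the factor 3/2 also holds against a competitor who knows $f_0,\dots,f_N$ in advance and pays the same costs. Thus Assumption 2 turns the unbounded competitive ratio of [7] into a constant.

**Remark 3** In the LQG model of [6], let $\overline Q$ be the input covariance and $\hat w^\dagger_{k-1}$ the Kalman estimate. With $\beta=\gamma$, rule (1) reads

$$u_k=-(k\overline Q+\gamma I)^{-1}\,k\overline Q\,(w_{k-1}-\hat w_{k-1}^\dagger).$$

This is the optimal update of [6], with the Riccati solution $\overline K_k$ replaced by $k\overline Q$.

### 3.3 Role of the parameter $\beta$

Part (ii) can be used without computing $V(B)$. The quantity $R_N(w)$ lies between $\mathbb Ef_0(0)$ and $(N+1)\mathbb Ef_0(0)$. It is continuous in $\beta$, by continuity of proximal maps and Moreau envelopes and by dominated convergence. The domination $\sum_k f_k(w_k)\le\sum_k f_k(0)$ follows from the proof of (2).

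Hence the equation $R_N(w)=2\beta B$, which involves only the policy (1), has a root. At any root, (2) gives $U_N(w)\le B$ and $R_N(w)\le V(B)+R_N(w)/2$, which is the conclusion of (ii).

## 4. Comparisons with other gradient-based techniques

**Definition 2 (Gradient-based policies)** *A policy is gradient-based if, almost surely and for all $k\ge1$,*

$$w_k=v_k-\eta_kg_k,\qquad \eta_k\ge0,\quad g_k\in\partial f_k(w_k),\quad v_k\in\operatorname{span}\bigcup_{i\le k,\ j<k}\partial f_i(w_j).$$

The coefficients may be random and may depend on the entire problem. The class contains (1), explicit subgradient descent, heavy-ball momentum, and conjugate gradients. Its restriction is that subgradients are taken only at estimates that the learner has adopted.

**Proposition 2 (Optimality of the factor 2)** *For every $\varepsilon>0$ there are a deterministic polyhedral risk $f_k\equiv f$ on some $\mathbb R^n$ and values $N,B,\gamma$ with the following properties.*

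*(i) Every gradient-based policy with $U_N\le B$ has $R_N\ge(2-\varepsilon)V(B)$.*

*(ii) Every gradient-based policy has $J\ge(\sqrt2-\varepsilon)J^\circ$.*

**Proposition 3 (Optimality of the factor 3/2 among schedules)** *Fix $\gamma$ and step sizes $\eta_k>0$ that depend neither on the problem nor on the horizon. Consider the policy*

$$w_k=\operatorname*{argmin}_w\Big\{f_k(w)+\frac{\|w-w_{k-1}\|^2}{2\eta_k}\Big\}.$$

*The supremum of $J(w)/J^\circ$, over all horizons and all one-dimensional problems as in Remark 1, is at least $3/2$.*

## 5. General costs of the updates

**Assumption 3 (Update cost)** *The function $\psi:\mathcal H\to[0,+\infty]$ is convex, lower semicontinuous, even, and coercive, with $\psi(0)=0$.*

Let $J_\psi(w):=R_N(w)+\mathbb E\sum_{k=1}^N\psi(u_k)$, and let $J^\circ_\psi$ be its infimum over policies. As in the LQG case, we separate estimation from smoothing:

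$$y_k\in\operatorname*{argmin}_y\big\{2f_k(y)+\psi(4y/k)\big\},\qquad w_k:=w_{k-1}+\frac2{k+1}(y_k-w_{k-1}). \tag{3}$$

Here $y_k$ is a measurable selection, and the averaging weights are those of the Frank–Wolfe method.

**Proposition 4 (Approximate separation)** *Under Assumptions 1, 2, and 3, the policy (3) satisfies*

$$J_\psi(w)\le(8+4\ln N)\,J_\psi^\circ .$$

*If, for some $p>1$, one has $\psi(\lambda u)\le\lambda^p\psi(u)$ for all $u$ and all $0<\lambda\le1$, then also*

$$J_\psi(w)\le2\Big\lceil\frac{4p}{p-1}\Big\rceil J^\circ_\psi .$$

The first bound covers the LASSO penalty of [6, Section 8, item j)]. The second covers a quadratic penalty with a fixed ball or box constraint on the updates, as in item i) there, and gives the factor 16.

## 6. Continuous time: minimax optimality of steepest descent

In this section the risk is fixed, and the cost of the speed is general.

**Assumption 4 (Fixed risk and cost of the speed)** *The function $f:\mathbb R^d\to\mathbb R$ is convex, with $\min f=0<f(0)$. The function $c:[0,\infty)\to[0,+\infty]$ is convex, lower semicontinuous, and finite near $0$. It satisfies $c(0)=0$ and $c(v)/v\to\infty$ as $v\to\infty$.*

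For locally absolutely continuous curves with $w(0)=0$, let

$$J_c(w;f):=\int_0^\infty\big[f(w)+c(\|\dot w\|)\big]\,dt,$$

and let $J^\circ_c(f)$ be its infimum. A curve is *gradient-based* if $\dot w(t)\in\operatorname{span}\bigcup_{t'\le t}\partial f(w(t'))$ for almost every $t$.

Following Maupertuis' principle, for $s>0$ set

$$\phi(s):=\min_{v>0}\frac{s+c(v)}v ,$$

and let $v(s)$ be the smallest minimizer. Both $\phi$ and $v$ are nondecreasing. The *steepest-descent learner* $w^{\rm sd}$ travels along the gradient-flow curve of $f$ at speed $v(f(w))$, and stops if it reaches a minimizer. It uses only local information.

**Proposition 5 (Steepest descent is minimax)** *Under Assumption 4, there are polyhedral risks $\tilde f_n$ on $\mathbb R^n$, not depending on $c$, such that*

$$J_c^\circ(\tilde f_n)\le J_c^\circ(f),\qquad \liminf_{n\to\infty}\ \inf_{w\ \text{gradient-based}}J_c(w;\tilde f_n)\ \ge\ J_c(w^{\rm sd};f).$$

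*Hence, taking suprema over all dimensions and all admissible $f$,*

$$\sup_f\frac{J_c(w^{\rm sd};f)}{J_c^\circ(f)}=\sup_f\ \inf_{w\ \text{gradient-based}}\frac{J_c(w;f)}{J^\circ_c(f)} . \tag{4}$$

Thus momentum, preconditioning within the span, and even foreknowledge of $f$ cannot lower the worst-case ratio of a gradient-based curve.

**Proposition 6 (Value of the minimax ratio)** *Let $c(v)=\gamma v^p$ with $p>1$, and set $\alpha:=1-1/p$. Then both sides of (4) equal*

$$C_\alpha:=\frac1{\sqrt2}\Big(1+\frac1{2\alpha}\Big)^{\alpha+1/2}.$$

*For a speed limit, that is, $c=0$ on a compact interval and $c=+\infty$ beyond it, they equal $C_1=3\sqrt3/4$.*

## 7. Extensions

*a)* **Discount factor.** Suppose that the cost of stage $k$ is weighted by $\rho^k$, with $0<\rho<1$. The discounted cost is the mixture of the finite-horizon costs with weights $(1-\rho)\rho^N$. Since (2) holds for every $N$ and $z$, rule (1) with $\beta=\gamma$ is again within a factor 3/2 of the optimum.

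*b)* **Learning without a prior.** Let $F\ge0$ be an unknown excess risk, convex and lower semicontinuous. Suppose that the data provide convex functions $G_k$ such that, on some event, $F\le G_k\le F+\varepsilon_k$ for all $k\ge0$ and $G_0(0)<\infty$. An unknown additive constant common to all $G_k$ does not affect (1).

Let $f_k$ be the closed convex envelope of $\min_{j\le k}G_j$. On that event the sequence $f_k$ is nonincreasing, and $F\le f_k\le F+\varepsilon_k$. Applying (2) to it, with $\beta=\gamma$, gives

$$\sum_{k=0}^NF(w_k)+\gamma\sum_{k=1}^N\|u_k\|^2\le\frac32\inf_{z:\,z_0=0}\Big[\sum_{k=0}^N(F+\varepsilon_k)(z_k)+\gamma\sum_{k=1}^N\|z_k-z_{k-1}\|^2\Big].$$

*c)* **Explicit steps.** For smooth risks, the accelerated scheme of [1] replaces the implicit step by one gradient evaluation.

**Proposition 7 (One gradient per stage)** *Let Assumptions 1 and 2 hold. Suppose that every $f_k$ is finite with an $L$-Lipschitz gradient, and that $a:=2\gamma/L>1$. Set $\lambda_k:=a/(k+a-1)$, $v_0:=0$, and*

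$$y_k=(1-\lambda_k)w_{k-1}+\lambda_kv_{k-1},\qquad v_k=v_{k-1}-\frac k{2\gamma}\nabla f_k(y_k),\qquad w_k=(1-\lambda_k)w_{k-1}+\lambda_kv_k .$$

*Then $J(w)\le\frac{2a}{a-1}J^\circ$ for every horizon.*

## 8. Discussion

The exact solution of [6] relies on the LQG structure, but a nearly optimal one does not. For convex risks, estimation enters only through the current posterior risk, and a linear step-size schedule can stand in for the backward Riccati recursion.

Several limitations remain.

- For the penalized problem, the best factor over all gradient-based policies is only located in $[\sqrt2,3/2]$.
- The lower bounds do not apply to learners that inspect the risk away from their own estimates.
- We do not claim that the factors in Propositions 4 and 7 are sharp.
- The posterior risk must be computed, and a drifting parameter generally violates Assumption 2.

## Appendix: proofs

We repeatedly use the following form of the Cauchy–Schwarz inequality:

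$$\frac{\|x+y\|^2}{s+t}\le\frac{\|x\|^2}s+\frac{\|y\|^2}t\qquad(s,t>0). \tag{5}$$

We write $\Delta z_k:=z_k-z_{k-1}$.

**Proof of Proposition 1**

The function minimized in (1) is $2\beta$-strongly convex. Dividing by $k$, one gets, for every $z\in\mathcal H$,

$$f_k(w_k)+\frac\beta k\|u_k\|^2+\frac\beta k\|z-w_k\|^2\le f_k(z)+\frac\beta k\|z-w_{k-1}\|^2. \tag{6}$$

Let $D_k:=\|z_k-w_k\|^2/k$ and $D_0:=0$. Then

$$\frac{\|z_k-w_{k-1}\|^2}k\le D_{k-1}+\|\Delta z_k\|^2 .$$

This follows from (5) for $k\ge2$, and from $z_0=w_0$ for $k=1$. So (6) with $z=z_k$ gives

$$f_k(w_k)+\beta D_k\le f_k(z_k)+\beta\|\Delta z_k\|^2+\beta D_{k-1}.$$

Summing proves the first inequality in (2), for every realization.

Next, (6) with $z=w_{k-1}$ gives

$$f_k(w_k)+\frac{2\beta}k\|u_k\|^2\le f_k(w_{k-1}).$$

Let $h_k:=\mathbb Ef_k(w_k)$. By Assumption 2, the $h_k$ are finite and $2\beta\,\mathbb E\|u_k\|^2\le k(h_{k-1}-h_k)$. Summing by parts,

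$$2\beta\,U_N(w)\le\sum_{k=0}^{N-1}h_k-Nh_N\le R_N(w).$$

For (i), one has $J(w)\le\frac32R_N(w)\le\frac32J(z)$ for every $z$. For (ii), $R_N(w)\le V(B)+\beta B=2V(B)$, and then $U_N(w)\le V(B)/\beta=B$. ■

**Staircase risks**

Given levels $s_1>\dots>s_n>0$ and weights $\mu_i>0$, define on $\mathbb R^n$

$$\tilde f(w):=\max\Big\{0,\ \max_i\big(s_i-w^{(i)}/\sqrt{\mu_i}\big)\Big\}.$$

Set $M_i:=\mu_1+\dots+\mu_i$ and $M(s):=\sum_{i:\,s_i\ge s}\mu_i$. For a nondecreasing function $\phi\ge0$, set

$$A_\phi:=\sum_{i<n}\phi(s_{i+1})\sqrt{M_i}\,(s_i-s_{i+1}).$$

Lemma 1 builds good curves for $\tilde f$. Lemma 2 bounds from below the cost of opening the coordinates one at a time.

**Lemma 1** *Let $\ell:(0,\infty)\to[0,+\infty]$ and $m(s):=\sup_{t>0}(s-\ell(t))_+/t$, and suppose that $m(s_1)<\infty$. There is a Lipschitz curve $\zeta$ with $\zeta(0)=0$ and $\tilde f(\zeta(t))\le\ell(t)$ for $t>0$, such that*

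$$\int_0^\infty\|\dot\zeta\|^2dt\le2\int_0^{s_1}m(s)M(s)\,ds .$$

**Proof.** On $[0,s_1]$ the function $m$ is continuous, convex, and nondecreasing, with $m(0)=0$. Put

$$y_s(t):=\min_{0\le r\le s}\{s-r+t\,m(r)\}.$$

Then $y_s(0)=0$. Also $y_s(t)\ge s-\ell(t)$, because $t\,m(r)\ge r-\ell(t)$.

The function $y_s$ is concave, and $\dot y_s(t)=m(r(t))$ almost everywhere, where $r(t)$ is a minimizer. Suppose that $\dot y_s(t)>m(r)$. Then $r(t)>r$, and minimality gives $t\,[m(r(t))-m(r)]\le r(t)-r$. By convexity, $t\,m'_+(r)\le1$. Therefore

$$\int_0^\infty\dot y_s^2\,dt=\int_0^s2m(r)m'(r)\,\big|\{t:\dot y_s(t)>m(r)\}\big|\,dr\le2\int_0^sm(r)\,dr .$$

Take $\zeta^{(i)}:=\sqrt{\mu_i}\,y_{s_i}$ and sum over $i$. ■

**Lemma 2** *Let $p_1=0,p_2,\dots,p_n$ be points such that $p_i$ is supported on the first $i-1$ coordinates and $\tilde f(p_i)\le s_i+\delta$, where $\delta\ge0$. Then*

$$\sum_{i<n}\phi(s_{i+1})\|p_{i+1}-p_i\|\ge A_\phi-\delta\,\phi(s_2)M_n/\sqrt{M_1}.$$

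**Proof.** Let

$$\Gamma_i:=\sum_j\sqrt{\mu_j}\,p_i^{(j)},\qquad \Phi_i:=\sum_{j<i}\mu_j(s_j-s_i).$$

The hypotheses give $\Gamma_i\ge\Phi_i-\delta M_n$ and $\|p_{i+1}-p_i\|\ge(\Gamma_{i+1}-\Gamma_i)/\sqrt{M_i}$. The numbers $b_i:=\phi(s_{i+1})/\sqrt{M_i}$ are nonincreasing. With $b_n:=0$, summation by parts yields

$$\sum_{i<n}b_i(\Gamma_{i+1}-\Gamma_i)=\sum_{i=2}^n(b_{i-1}-b_i)\Gamma_i\ge\sum_{i<n}b_i(\Phi_{i+1}-\Phi_i)-\delta b_1M_n .$$

Finally, $\Phi_{i+1}-\Phi_i=M_i(s_i-s_{i+1})$. ■

**Lemma 3** *Let $\alpha,\varepsilon>0$ and $\phi(s)=s^\alpha$. There are a staircase with $s_1=1$, a nonincreasing function $\ell$ that vanishes eventually, and a curve $\zeta$ as in Lemma 1, such that*

$$\Big(\int_0^\infty\ell^{2\alpha}dt\Big)\Big(\int_0^\infty\|\dot\zeta\|^2dt\Big)\le(1+\varepsilon)\frac{A_\phi^2}{C_\alpha^2}.$$

**Proof.** For large $\Lambda$, take $s_n=e^{-\Lambda}$ and $M_i=s_i^{-2\alpha-2}$. Choose the levels so close together that $A_\phi\ge\Lambda-1$. Note that $M(s)\le\max\{s,s_n\}^{-2\alpha-2}$.

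Let $q:=1/(2\alpha)$ and $T:=e^{2\alpha\Lambda}$. Define $\ell(t):=\min\{1,t^{-q}\}$ for $t<T$, and $\ell(t):=0$ for $t\ge T$. Then $\int\ell^{2\alpha}dt=1+2\alpha\Lambda$. Maximizing $(s-t^{-q})/t$ over $t$ gives

$$m(s)\le q\Big(\frac s{1+q}\Big)^{1+2\alpha}+\frac sT\qquad(0\le s\le1).$$

By Lemma 1,

$$\int_0^\infty\|\dot\zeta\|^2dt\le2q(1+q)^{-1-2\alpha}\Lambda+O(1),$$

where the last term depends only on $\alpha$. The product is thus at most $2(1+q)^{-1-2\alpha}\Lambda^2+O(\Lambda)$, which equals $\Lambda^2/C_\alpha^2+O(\Lambda)$. ■

**Proof of Proposition 2**

Take $f=\tilde f$ from Lemma 3 with $\alpha=1/2$. Write $A:=A_\phi$, $P:=\int\ell\,dt$, and $E:=\int\|\dot\zeta\|^2dt$, so that $PE\le(1+\varepsilon)A^2/2$. We let $\gamma\to\infty$, with $N$ so large that $(N+1)s_n\ge2\sqrt\gamma A$.

*Step 1: support of the estimates.* We claim that a gradient-based sequence has $w_k^{(i)}=0$ whenever $s_i<\min_{j\le k}f(w_j)$.

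By induction on $k$, the $i$-th coordinate vanishes at all earlier estimates. So the $i$-th affine piece of $f$ is inactive there, and $v_k^{(i)}=0$. All subgradients of $f$ have nonpositive coordinates, hence $w_k^{(i)}=-\eta_kg_k^{(i)}\ge0$. The $i$-th piece at $w_k$ is then at most $s_i<f(w_k)$. It is inactive, so $g^{(i)}_k=0$, which proves the claim.

*Step 2: lower bound.* We claim that, uniformly over gradient-based sequences,

$$\sum_{k=0}^Nf(w_k)+\gamma\sum_{k=1}^N\|u_k\|^2\ge2\sqrt\gamma\,(A-o(1)). \tag{7}$$

We may assume that the left side is below $2\sqrt\gamma A$. Then $\|u_k\|\le\sqrt{2A}\,\gamma^{-1/4}$ for all $k\le N$, and the level $s_n$ is reached by stage $N$.

Let $k_1:=1$. For $i\ge2$, let $k_i$ be the first stage with $f(w_k)\le s_i$. By Step 1 and the Lipschitz continuity of $f$, the points $p_i:=w_{k_i-1}$ satisfy the hypotheses of Lemma 2 with $\delta=o(1)$. For $k_i\le k<k_{i+1}$ one has

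$$f(w_k)+\gamma\|u_k\|^2\ge2\sqrt{\gamma s_{i+1}}\,\|u_k\|.$$

The triangle inequality and Lemma 2 now give (7).

*Step 3: comparison.* For $\tau>0$, the policy $z_k:=\zeta(k\tau)$ has $R_N(z)\le1+P/\tau$ and $U_N(z)\le\tau E$. Optimizing over $\tau$,

$$J^\circ\le1+2\sqrt{\gamma PE}\le1+\sqrt{2(1+\varepsilon)\gamma}\,A .$$

Taking instead $B:=A/\sqrt\gamma$ and $\tau:=B/E$,

$$V(B)\le1+(1+\varepsilon)\sqrt\gamma A/2 .$$

On the other hand, taking expectations in (7), a gradient-based policy has $J\ge2\sqrt\gamma(A-o(1))$. If also $U_N\le B$, then $R_N\ge\sqrt\gamma(A-o(1))$. Both claims follow after renaming $\varepsilon$. ■

**Proof of Proposition 3**

Rescaling the risk and the step sizes, we may take $\gamma=1$. Suppose that the supremum is $\rho<3/2$.

*Large steps.* Let $\theta=\pm1$ be equiprobable and revealed at stage $N$, and let $r(w,\theta)=|w-\theta|/\eta_N$. For $k<N$ one has $f_k(w)=\max\{1,|w|\}/\eta_N$, so the learner stays at $0$. At stage $N$ it moves to $\theta$.

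Its cost is $N/\eta_N+1$, while staying at $0$ costs $(N+1)/\eta_N$. Hence $\eta_N\le(\rho-1)N+\rho$ for every $N$. With $\tau_k:=\eta_1+\dots+\eta_k$ and $\tau_0:=0$, we obtain

$$a:=\limsup_k\tau_k/k^2<1/4 .$$

*Small steps.* Let $f_k(w)=(W-w)_+$, so that $w_k=\min\{\tau_k,W\}$. Sampling the curve $W-(\sqrt W-t/2)_+^2$ at integer times shows that

$$J^\circ\le W+\tfrac43W^{3/2}.$$

Suppose first that $a>0$. Let $N\to\infty$ along a subsequence with $\tau_N/N^2\to a$, and take $W=\tau_N$. Then

$$R_N=\sum_{k=1}^Nk\eta_k=\sum_{k=0}^N(\tau_N-\tau_k)\ge\big(\tfrac23a-o(1)\big)N^3 .$$

By the Cauchy–Schwarz inequality,

$$U_N=\sum_{k=1}^N\eta_k^2\ge\frac{R_N^2}{\sum_{k\le N}k^2}\ge\big(\tfrac43a^2-o(1)\big)N^3.$$

Thus $\rho\ge(1+2a)/(2\sqrt a)$. This exceeds $3/2$ for $a<1/4$, a contradiction.

If $a=0$, take $W=\varepsilon N^2$. Then $R_N\ge(\frac23\varepsilon-o(1))N^3$, so $\rho\ge1/(2\sqrt\varepsilon)$ for every $\varepsilon>0$, again a contradiction. ■

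**Proof of Proposition 4**

By (3), $w_k=\sum_{j=1}^k\frac{2j}{k(k+1)}y_j$. Convexity, Assumption 2, and the identity $\sum_{k\ge j}\frac{2j}{k(k+1)}=2$ give

$$\sum_{k=1}^N\mathbb Ef_k(w_k)\le2\sum_{j=1}^N\mathbb Ef_j(y_j).$$

With $q_j:=4y_j/j$, one has

$$u_k=\frac k{2(k+1)}\,q_k-\sum_{j<k}\frac{j^2}{(k-1)k(k+1)}\,q_j .$$

For fixed $k$, the absolute values of the coefficients sum to at most $\frac12+\frac13$. For fixed $j$, they sum over $k$ to at most $\frac12+\frac j{2(j+1)}\le1$. Since $\psi$ is convex and even with $\psi(0)=0$, it follows that $\sum_k\psi(u_k)\le\sum_j\psi(q_j)$. Therefore

$$J_\psi(w)\le\mathbb Ef_0(0)+\sum_{j=1}^N\mathbb E\min_y\big\{2f_j(y)+\psi(4y/j)\big\}.$$

Let $z$ be any policy, $\kappa\ge1$, and $b:=\lceil4\kappa\rceil$. In the $j$-th minimum take $y=z_i$, where $i=\lfloor j/b\rfloor$. Then $\mathbb Ef_j(z_i)\le\mathbb Ef_i(z_i)$. For $i\ge1$ one also has $\psi(4z_i/j)\le\psi(z_i/(\kappa i))$. Each $i\ge1$ is used at most $b$ times, and $i=0$ at most $b-1$ times. Hence

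$$J_\psi(w)\le2b\,R_N(z)+b\,\mathbb E\sum_{i=1}^N\psi\Big(\frac{z_i}{\kappa i}\Big). \tag{8}$$

For $\kappa=1$, convexity gives $\psi(z_i/i)\le\frac1i\sum_{l\le i}\psi(\Delta z_l)$. The last sum in (8) is then at most $(1+\ln N)\sum_l\psi(\Delta z_l)$, which proves the first bound.

For the second bound, take $\kappa=p/(p-1)$ and $a_{il}:=\kappa^{-1}l^{-1/p}i^{-1/\kappa}$. Then

$$\sum_{l\le i}a_{il}\le1,\qquad \frac{z_i}{\kappa i}=\sum_{l\le i}a_{il}\Big(\frac li\Big)^{1/p}\Delta z_l .$$

Convexity and the scaling hypothesis give

$$\sum_{i=1}^N\psi\Big(\frac{z_i}{\kappa i}\Big)\le\sum_{l=1}^N\psi(\Delta z_l)\,\frac{l^{1/\kappa}}\kappa\sum_{i\ge l}i^{-1-1/\kappa}\le2\sum_{l=1}^N\psi(\Delta z_l).$$

Inserting this in (8) yields $J_\psi(w)\le2b\,J_\psi(z)$. ■

**The gradient flow**

Let $f$ satisfy Assumption 4. We use the following standard facts [3, Chapter III]. The inclusion $\dot\xi\in-\partial f(\xi)$, with $\xi(0)=0$, has a unique Lipschitz solution. The function $h(\tau):=f(\xi(\tau))$ is convex and nonincreasing, and it tends to $0$. Almost everywhere, $h'=-\|\dot\xi\|^2$.

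The subgradient inequality gives, for every $z$,

$$\frac d{d\tau}\|\xi(\tau)-z\|^2\le2\big(f(z)-h(\tau)\big). \tag{9}$$

For $0<s\le f(0)$, set $M_f(s):=-1/h'_+(\tau)$, where $h(\tau)=s$. This function is positive, finite, and nonincreasing. When the flow is parametrized by the level $s$, the time element is $M_f\,ds$ and the length element is $\sqrt{M_f}\,ds$. Hence

$$J_c(w^{\rm sd};f)=\int_0^{f(0)}\phi(s)\sqrt{M_f(s)}\,ds. \tag{10}$$

**Lemma 4 (Maximal inequality)** *Let $0=t_0<\dots<t_r$, and let $z_0=0,z_1,\dots,z_r\in\mathbb R^d$. Put $m(s):=\max_{k\ge1}(s-f(z_k))_+/t_k$. Then*

$$2\int_0^{f(0)}m(s)M_f(s)\,ds\le\sum_{k=1}^r\frac{\|\Delta z_k\|^2}{t_k-t_{k-1}} .$$

**Proof.** The left side equals $2\int_0^\infty m(h(\tau))\,d\tau$. Fix $S<\infty$. As $h$ decreases, the maximizing affine piece of $m$ has a smaller and smaller slope $1/t_k$. So there are $0=\tau_0\le\dots\le\tau_r\le S$ such that $m(h)=(h-f(z_k))/t_k$ on $(\tau_{k-1},\tau_k)$, and $m(h)=0$ on $(\tau_r,S)$.

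Let $D_k:=\|\xi(\tau_k)-z_k\|^2/t_k$ and $D_0:=0$. By (9) and (5),

$$2\int_{\tau_{k-1}}^{\tau_k}m(h)\,d\tau\le\frac{\|\xi(\tau_{k-1})-z_k\|^2}{t_k}-D_k\le D_{k-1}-D_k+\frac{\|\Delta z_k\|^2}{t_k-t_{k-1}} .$$

Sum over $k$ and let $S\to\infty$. ■

**Lemma 5 (Transfer of curves)** *Let $\tilde f$ be a staircase with $s_1=f(0)$ and $M\le M_f$. For every locally absolutely continuous curve $z$ in $\mathbb R^d$ with $z(0)=0$, there is such a curve $\tilde z$ in $\mathbb R^n$ with*

$$\tilde f(\tilde z(t))\le f(z(t))\ \text{ for all }t,\qquad \|\dot{\tilde z}\|\le\|\dot z\|\ \text{ almost everywhere}.$$

**Proof.** Consider first a finite sequence $z_0=0,\dots,z_r$. Let $\mathcal A$ be the set of $a\in\mathbb R^r$ for which some sequence $\tilde z_0=0,\dots,\tilde z_r$ satisfies $\tilde f(\tilde z_k)\le f(z_k)$ and $\|\Delta\tilde z_k\|^2\le a_k$ for all $k\ge1$. This set is nonempty, closed, convex, upward closed, and contained in $\mathbb R_+^r$.

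Suppose that $b:=(\|\Delta z_k\|^2)_k$ does not belong to $\mathcal A$. By separation, there is $\omega\ge0$ with $\inf_{a\in\mathcal A}\omega'a>\omega'b$. After a small perturbation, all $\omega_k$ are positive.

Put $t_k:=\sum_{j\le k}1/\omega_j$. Apply Lemma 1 with $\ell(t_k)=f(z_k)$, and $\ell=+\infty$ elsewhere. The points $\tilde z_k:=\zeta(t_k)$ satisfy $\tilde f(\tilde z_k)\le f(z_k)$. By the Cauchy–Schwarz inequality and Lemma 4,

$$\sum_k\omega_k\|\Delta\tilde z_k\|^2\le\int_0^\infty\|\dot\zeta\|^2dt\le2\int_0^{f(0)}mM_f\,ds\le\omega'b .$$

This is a contradiction, so $b\in\mathcal A$.

Now apply this to the points $z(k2^{-j})$, $0\le k\le4^j$, and pass to a diagonal subsequence in $j$. We obtain $\tilde z$ on the dyadic times, with

$$\tilde f(\tilde z(t))\le f(z(t)),\qquad \|\tilde z(t')-\tilde z(t)\|\le\int_t^{t'}\|\dot z\|\quad(t<t').$$

Extend $\tilde z$ by continuity. ■

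**Proof of Proposition 5**

Let $\tilde f_n$ be the staircase with

$$s_i=\frac{n+1-i}n\,f(0),\qquad M_i=\Big(1-\frac1{n+i}\Big)M_f(s_i).$$

The $M_i$ are strictly increasing, and $M\le M_f$. Since $c$ is nondecreasing, Lemma 5 gives $J_c^\circ(\tilde f_n)\le J_c^\circ(f)$.

Let $w$ be a gradient-based curve for $\tilde f_n$ with finite cost. It reaches each level $s_i$ at a first time $t_i$. Until the $i$-th affine piece first becomes active, the $i$-th coordinate of all subgradients seen is zero, so $w^{(i)}=0$. By continuity, the risk equals $s_i$ when that piece first becomes active. Hence $w^{(i)}=0$ on $[0,t_i]$.

The points $p_i:=w(t_i)$ therefore satisfy the hypotheses of Lemma 2 with $\delta=0$. On $[t_i,t_{i+1}]$ the running cost is at least $\phi(s_{i+1})\|\dot w\|$. So

$$J_c(w;\tilde f_n)\ge A_\phi. \tag{11}$$

The monotone functions $\phi$ and $M_f$ are continuous almost everywhere. By Fatou's lemma, $\liminf_nA_\phi$ is at least the integral in (10). This proves the first assertion, and hence the inequality "$\le$" in (4). The reverse inequality holds because $w^{\rm sd}$ is gradient-based. ■

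**Proof of Proposition 6**

In both cases $\phi(s)=\kappa s^\alpha$ for some $\kappa>0$, with $\alpha=1$ for a speed limit.

*Upper bound.* A curve $z$ of finite cost has $\inf_tf(z(t))=0$. It also satisfies $J_c(z;f)\ge\kappa\Lambda$, where $\Lambda$ is its length weighted by $f^\alpha$, up to the first zero of $f$. Reparametrize this part of the curve so that $\|\dot z\|=f(z)^\alpha$. Then

$$\int\|\dot z\|^2dt=\int f(z)^{2\alpha}dt=\Lambda .$$

Let $m(s):=\sup_{t>0}(s-f(z(t)))_+/t$. Lemma 4, applied to increasing finite sets of times with dense union, gives $2\int mM_f\,ds\le\Lambda$.

Fix $0<\lambda<1$, and let $t(s)$ be the first time at which $f(z)\le s$. Then

$$m(s)\ge\frac{(1-\lambda)s}{t(\lambda s)},\qquad t(\lambda s)\le\big|\{t:f(z(t))>\lambda s\}\big| .$$

By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\Big(\int_0^{f(0)}s^\alpha\sqrt{M_f}\,ds\Big)^2\le\Lambda\int_0^{f(0)}\frac{s^{2\alpha}}{2m(s)}\,ds\le\frac{\lambda^{-2\alpha}}{4\alpha(1-\lambda)}\,\Lambda^2 .$$

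For $\lambda=2\alpha/(1+2\alpha)$, the last factor equals $C_\alpha^2$. By (10), $J_c(w^{\rm sd};f)\le C_\alpha J_c(z;f)$.

*Lower bound.* Take the staircase and the curve $\zeta$ of Lemma 3, and write $A$ for the value of $A_\phi$ in that lemma. By (11), every gradient-based curve costs at least $\kappa A$.

Traversing $\zeta$ at speed $v(\tilde f)$, up to the first zero of $\tilde f$, costs at most $\kappa\int\ell^\alpha\|\dot\zeta\|\,dt$. By the Cauchy–Schwarz inequality and Lemma 3, this is at most $\kappa\sqrt{1+\varepsilon}\,A/C_\alpha$. Let $\varepsilon\to0$. ■

**Proof of Proposition 7**

Let $\eta_k:=k/(2\gamma)$, so that $L\lambda_k\eta_k\le1$. Note that $w_k-y_k=\lambda_k(v_k-v_{k-1})$. Smoothness at $y_k$ and convexity give

$$f_k(w_k)\le(1-\lambda_k)f_k(w_{k-1})+\lambda_k\Big[f_k(y_k)+\langle\nabla f_k(y_k),v_k-y_k\rangle+\frac{\|v_k-v_{k-1}\|^2}{2\eta_k}\Big].$$

The point $v_k$ minimizes the bracket. Using convexity again, for every $z$,

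$$f_k(w_k)\le(1-\lambda_k)f_k(w_{k-1})+\lambda_k\Big[f_k(z)+\frac\gamma k\big(\|z-v_{k-1}\|^2-\|z-v_k\|^2\big)\Big]. \tag{12}$$

Let $h_k:=\mathbb Ef_k(w_k)$ and $e_k:=\mathbb E\|u_k\|^2$, with $e_0:=0$.

First take $z=w_{k-1}$ in (12). One has $v_k-w_{k-1}=u_k/\lambda_k$ and, for $k\ge2$, $v_{k-1}-w_{k-1}=(k-2)u_{k-1}/a$. Multiply by $k$, use $(k-2)^2/(k+a-1)\le k-2$ for $k\ge2$, and take expectations:

$$\frac\gamma a\big[(k+a-1)e_k-(k-2)e_{k-1}\big]\le k(h_{k-1}-h_k).$$

By induction, all terms are finite. Summing over $k$ gives $\gamma U_N(w)\le R_N(w)$.

Next take $z=z_k$ in (12) and divide by $\lambda_k$. The distance terms telescope as in the proof of Proposition 1, with $v_k$ in place of $w_k$. Hence

$$\sum_{k=1}^N\Big[\frac{k+a-1}a\,h_k-\frac{k-1}a\,h_{k-1}\Big]\le J(z)-h_0 .$$

The left side is at least $(1-1/a)\sum_{k=1}^Nh_k$. Thus $J(w)\le2R_N(w)\le\frac{2a}{a-1}J(z)$. ■

## References

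[1] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16, 2006.

[2] N. Bhuyan, D. Mukherjee, and A. Wierman. Best of both worlds guarantees for smoothed online quadratic optimization. *ICML*, 2024.

[3] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[4] P. Casgrain and A. Kratsios. Optimizing optimizers: regret-optimal gradient descent algorithms. *COLT*, 2021.

[5] C. Castaing and M. Valadier. *Convex Analysis and Measurable Multifunctions*. Springer, 1977.

[6] G. Gnecco, A. Bemporad, M. Gori, and M. Sanguineti. LQG online learning. arXiv preprint, 2016; *Neural Computation*, 29, 2017.

[7] G. Goel, Y. Lin, H. Sun, and A. Wierman. Beyond online balanced descent: an optimal algorithm for smoothed online optimization. *NeurIPS*, 2019.

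[8] G. Goel and A. Wierman. An online algorithm for smoothed regression and LQR control. *AISTATS*, 2019.

[9] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29, 1991.

[10] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

[11] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[12] L. He, S. Yang, W. Jiang, and L. Zhang. Optimal competitive ratios for chasing convex functions with quadratic growth. arXiv:2611.08078, 2026.

[13] B. Kulis and P. L. Bartlett. Implicit online learning. *ICML*, 2010.

[14] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 1991.

[15] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

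[16] V. B. Nguyen. Prescribed Bayesian efficiency under lifetime adjustment costs. arXiv:2611.25311, 2026.
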